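\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\title{Higher-Order Scores and the Brenier Map:\\ A Short Proof by the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real signal $X\sim P$ is observed in Gaussian noise as $Y=X+\sigma Z\sim Q$. Liang introduced a series in $\sigma^2$ whose coefficients are polynomials in the higher-order scores of $Q$, defined by a Bell polynomial recursion. His main theorem identifies its sum, where it converges absolutely, with the Brenier map from $Q$ to $P$.

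We give a short proof. The recursion says that a solution of the heat equation, restricted to a certain curve, has all derivatives zero at the initial time. By analyticity it is constant along the curve, and the theorem follows on comparing the two endpoints. The argument needs only a continuous distribution function for $X$ and ordinary convergence of the series. The same identity yields error bounds for the truncated series.
\end{abstract}

\section{Introduction}

Suppose a real random variable $X$ with law $P$ is seen only through
\[
Y=X+\sigma Z,\qquad Z\sim\mathcal N(0,1)\ \text{independent of }X .
\]
Write $Q$ and $q$ for the law and density of $Y$, write $F$ and $G$ for the distribution functions of $X$ and $Y$, and put $\eta=\sigma^2/2>0$.

\subsection{Optimal Transport Denoisers as Taylor Polynomials}

The Brenier map $T_\infty=F^{-1}\circ G$ removes the noise in distribution: $T_\infty(Y)$ has law $P$. The main theorem of Liang \cite[Theorem 3.2]{Lia25b} expresses this map through $Q$ alone, as
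\[
T_\infty(y)=y+\sum_{k\ge1}\frac{\eta^k}{k!}h_k(y)
\]
at points of absolute convergence. Here $h_k$ is a recursively defined polynomial in the higher-order scores $q^{(m)}/q$, $1\le m\le 2k-1$.

A Gaussian signal shows what the series means. If $Y\sim\mathcal N(0,v)$, then lowering the noise variance by $2t$ moves the quantile located at $y$ to
\[
\gamma(t)=y\sqrt{1-2t/v}=y-t\,\frac{y}{v}-\frac{t^2}{2}\,\frac{y}{v^2}-\cdots .
\]
The derivatives of $\gamma$ at $0$ are the $h_k(y)$, and $\gamma(\eta)=T_\infty(y)$.

For a general signal, we therefore \emph{hold the coefficients $h_k(y)$ fixed and replace $\eta$ in the series by a variable $t$}. Call the resulting curve $\gamma(t)$, and let $u(t,\cdot)$ be the distribution function of $X+\sqrt{2(\eta-t)}\,Z$. The $k$-th equation of the recursion turns out to be
\[
\frac{\dd^k}{\dd t^k}\,u(t,\gamma(t))\Big|_{t=0}=0 .
\]
Since $u$ is analytic as long as some noise remains, $u(t,\gamma(t))$ is constant. Its values at $t=0$ and $t=\eta$ are $G(y)$ and $F(\gamma(\eta))$.

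\paragraph{Organization of Results}
Section~\ref{sec:main} states the expansion as Theorem~\ref{thm:main} and contains its entire proof. The rest is not needed for that proof. Section~\ref{sec:accuracy} reuses the key identity to bound the error of the truncated series. Appendix~\ref{sec:gaps} finds the sum of the series at the countably many points where the quantile of $P$ is not unique.

\subsection{Relations to the Literature}

The recursion, the theorem, and the reduction to the equation $F\circ T=G$ are due to Liang \cite{Lia25b}; the first two orders appear in \cite{Lia25a}. His is the only earlier proof we know. It expands $G$ in derivatives of $F$, inverts that series, Taylor expands each term, substitutes the series for the map, and regroups by powers of $\eta$, using Lemmas A.1--A.3 there. The first two lemmas are stated for analytic $F$, although the theorem assumes only smoothness, and absolute summability of the regrouped multiple series is not checked. Our proof omits both expansions relating $F$ and $G$, and replaces the regrouping by one application of the chain rule. We do not revisit the score estimation results of \cite{Lia25b}.

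The curves we use are well known. The level curves of $u$ are the one-dimensional trajectories of the heat flow transport of Kim and Milman \cite{KM12}, or of the probability flow ODE \cite{Son21}. In higher dimensions such flows need not give the Brenier map \cite{Tan21,LS22}. Closest in viewpoint are Beyler and Bach \cite{BB25}, who analyze the first-order denoiser $y+\eta q'(y)/q(y)$ as one Euler step of this ODE. Higher-order Taylor steps are used for sampling in \cite{DVK22}. Gao and Jiao \cite{GJ26} quantify the analyticity of the trajectories and obtain convergence of their Taylor series over short steps between positive noise levels. Extrapolating in the noise variance is also the idea behind SIMEX \cite{CS94}. Our contribution is the observation that Liang's recursion is the level curve equation at every order, together with the proof this gives.

\subsection{Notation}

We write $f^{(m)}$ for the $m$-th derivative of $f$, and $\Phi$ for the standard normal distribution function. The law of $T(Y)$ is $T\sharp Q$. The distance $W_r$ between two laws is the infimum of $(\E|U-V|^r)^{1/r}$ over their couplings $(U,V)$.

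\section{Optimal Transport Expansion via the Heat Equation}
\label{sec:main}

\subsection{Model and Bell Polynomials}

\begin{definition}[Model]
\label{def:model}
Let $Y=X+\sigma Z$ as above, and assume only that $F$ is continuous. Put $F^{-1}(s)=\inf\{x:F(x)>s\}$ and $T_\infty=F^{-1}\circ G$. Call $y$ a \emph{gap point} if the equation $F(x)=G(y)$ has more than one solution $x$.
\end{definition}

As a Gaussian convolution, $q=G^{(1)}$ is smooth and positive, so $G$ is strictly increasing with values in $(0,1)$. The solutions of $F(x)=G(y)$ thus form a nonempty compact interval with right endpoint $T_\infty(y)$, and distinct $y$ give disjoint intervals. Hence there are at most countably many gap points, and none if $F$ is strictly increasing.

\begin{definition}[Bell Polynomials]
For $1\le j\le n$, set
\[
B_{n,j}(x_1,\dots,x_{n-j+1})=\sum n!\prod_{m=1}^{n-j+1}\frac{1}{i_m!}\Big(\frac{x_m}{m!}\Big)^{i_m},
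\]
summed over integers $i_m\ge0$ with $\sum_m i_m=j$ and $\sum_m m\,i_m=n$.
\end{definition}

These polynomials are the coefficients in the higher-order chain rule, or Fa\`a di Bruno's formula \cite[Section 3.4]{Com74}: for smooth $f,\gamma$ and $n\ge1$,
\begin{equation}
\label{eq:fdb}
(f\circ\gamma)^{(n)}(0)=\sum_{j=1}^n f^{(j)}(\gamma(0))\,B_{n,j}\big(\gamma^{(1)}(0),\dots,\gamma^{(n-j+1)}(0)\big).
\end{equation}
To verify it, replace $f$ and $\gamma$ by their Taylor polynomials of degree $n$ and apply the multinomial theorem.

\subsection{The G-expansion and Its Proof}

\begin{theorem}[Liang's G-expansion]
\label{thm:main}
In the model of Definition~\ref{def:model}, the equations
\begin{equation}
\label{eq:rec}
\sum_{l=0}^{k-1}(-1)^l\binom kl\sum_{j=1}^{k-l}G^{(2l+j)}\,B_{k-l,j}(h_1,\dots,h_{k-l-j+1})+(-1)^kG^{(2k)}=0,\qquad k\ge1,
\end{equation}
determine functions $h_1,h_2,\dots$ uniquely. The function $h_k$ enters the $k$-th equation only through the term $G^{(1)}h_k$, and it is a polynomial in the ratios $G^{(m)}/G^{(1)}$, $2\le m\le2k$. At every $y$ where
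\[
T_G(y):=y+\sum_{k\ge1}\frac{\eta^k}{k!}h_k(y)
\]
converges, we have $F(T_G(y))=G(y)$. Consequently,
\begin{equation}
\label{eq:brenier}
T_G(y)=F^{-1}\circ G(y)
\end{equation}
at every such $y$ if $F$ is strictly increasing, and in general at every such $y$ that is not a gap point.
\end{theorem}

\begin{remark}
The statement in \cite[Theorem 3.2]{Lia25b} assumes in addition that $F$ is smooth and that the convergence is absolute, and it does not mention gap points. It takes its setting from a theorem whose formulas divide by $F^{(1)}$. If this is read as requiring $F^{(1)}>0$, there are no gap points, and Theorem~\ref{thm:main} contains that statement as written. If $F^{(1)}$ may vanish, gap points must be excluded: Appendix~\ref{sec:gaps} shows that the series can converge at a gap point and that \eqref{eq:brenier} never holds at one. Gap points form a $Q$-null set, so they do not affect the identification with the Brenier map.
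\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $k$-th equation involves only $h_1,\dots,h_k$ and $G^{(1)},\dots,G^{(2k)}$. The unknown $h_k$ occurs only for $(l,j)=(0,1)$, where $B_{k,1}=h_k$. Dividing by $G^{(1)}>0$ gives the algebraic assertions by induction.

\emph{Step 1: the heat equation.} For $t\le\eta$ and $x\in\R$, let
\begin{equation}
\label{eq:u}
u(t,x):=\E\,F\big(x-\sqrt{2(\eta-t)}\,Z\big).
\end{equation}
Then $u(0,\cdot)=G$ and $u(\eta,\cdot)=F$, and $u$ is jointly continuous by bounded convergence. For $t<\eta$,
\[
u(t,x)=\frac{1}{\sqrt{4\pi(\eta-t)}}\int_\R F(z)\exp\Big(-\frac{(x-z)^2}{4(\eta-t)}\Big)\,\dd z .
\]
The integral converges locally uniformly for complex $t,x$ with $\operatorname{Re}t<\eta$, because $F$ is bounded and $\operatorname{Re}\frac1{\eta-t}>0$. So $u$ is jointly analytic for $t<\eta$, and differentiating under the integral gives $\partial_tu=-\partial_x^2u$. In particular, $\partial_t^lu(0,\cdot)=(-1)^lG^{(2l)}$.

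\emph{Step 2: the chain rule.} For any smooth curve $\gamma$ with $\gamma(0)=y$ and any $k\ge1$,
\begin{equation}
\label{eq:key}
\frac{\dd^k}{\dd t^k}u(t,\gamma(t))\Big|_{t=0}
=(\partial_s+\partial_t)^k\,u(s,\gamma(t))\Big|_{s=t=0}
=\sum_{l=0}^k(-1)^l\binom kl\big(G^{(2l)}\circ\gamma\big)^{(k-l)}(0).
\end{equation}
By \eqref{eq:fdb}, this is the left side of \eqref{eq:rec} at $y$, with $\gamma^{(i)}(0)$ in place of $h_i(y)$.

\emph{Step 3: the endpoints.} Take $\gamma(t):=y+\sum_{k\ge1}t^kh_k(y)/k!$. This power series converges at $t=\eta$, so it is analytic on $(-\eta,\eta)$, and $\gamma(t)\to T_G(y)$ as $t\uparrow\eta$ by Abel's theorem. The function $u(t,\gamma(t))$ is then analytic on $(-\eta,\eta)$. By Step 2 and \eqref{eq:rec}, all its derivatives of positive order vanish at $0$. Hence
\begin{equation}
\label{eq:level}
u(t,\gamma(t))=u(0,y)=G(y),\qquad |t|<\eta .
\end{equation}
Letting $t\uparrow\eta$ gives $F(T_G(y))=G(y)$. Unless $y$ is a gap point, the only solution of $F(x)=G(y)$ is $F^{-1}\circ G(y)$.
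\end{proof}

\begin{remark}
It matters that we expand at the noisy end $t=0$, where $u$ is always analytic. The companion F-expansion \cite[Theorem 2.4]{Lia25b} matches coefficients at $t=\eta$, and there smoothness of $F$ does not suffice. Take a smooth positive density that is constant near $0$, with $F(0)\ne1/2$. All coefficients of the F-expansion vanish at $y=0$, so it would give $G(0)=F(0)$ for every $\sigma$. But $G(0)\to1/2$ as $\sigma\to\infty$.
\end{remark}

\section{Finite-Order Denoisers: Pointwise and Wasserstein Accuracy}
\label{sec:accuracy}

For $K\ge1$, let $T_K(y):=y+\sum_{k=1}^K\eta^kh_k(y)/k!$. Combining \eqref{eq:key} with Taylor's theorem bounds the error of $T_K$, whether or not the full series converges.

\subsection{Pointwise Accuracy}

The first bound recovers \cite[Corollary 3.4]{Lia25b}.

\begin{corollary}[Pointwise Accuracy]
\label{cor:pointwise}
Suppose $|F^{(m)}|\le L$ for $1\le m\le2K+1$ and $F^{(2K+1)}$ is $L$-Lipschitz. Then, for every $y$,
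\[
|F(T_K(y))-G(y)|\le C\eta^{K+1},
\]
with $C$ depending only on $K$, $L$ and $q(y)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:pointwise}]
The left side is at most $1$, so we may assume $\eta\le1$. By \eqref{eq:u}, $|\partial_x^mu|\le L$ for $t<\eta$ and $1\le m\le2K+2$. In particular, $h_1(y),\dots,h_K(y)$ are bounded in terms of $K$ and $L/q(y)$. So are the derivatives of positive order of $\gamma(t):=y+\sum_{k=1}^Kt^kh_k(y)/k!$ on $[0,\eta]$.

Put $\psi(t):=u(t,\gamma(t))$. By \eqref{eq:key} and \eqref{eq:rec}, $\psi^{(k)}(0)=0$ for $1\le k\le K$. Since $\partial_tu=-\partial_x^2u$, the derivative $\psi^{(K+1)}$ is a fixed polynomial in the quantities just bounded. Apply Taylor's theorem on $[0,t]$ and let $t\uparrow\eta$.
\end{proof}

\subsection{Wasserstein Accuracy}

The abstract of \cite{Lia25b} announces the rate $W_r(T_K\sharp Q,P)=O(\sigma^{2(K+1)})$. The corresponding Theorem 2.6 there concerns the truncated F-expansion and a restricted distance. We obtain the rate for the denoisers built from $Q$, under a moment condition on the scores of $P$. The argument extends to all orders, in one dimension, the approach of \cite[Section 3.3]{BB25} for $K=1$.

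\begin{corollary}[Wasserstein Accuracy]
\label{cor:wass}
Let $r\ge1$ and $N=2K+1$. Suppose $P$ has a positive density $p\in C^N(\R)$ with $\|p^{(m)}/p\|_{L^{rN/m}(P)}\le M^m$ for $1\le m\le N$. Then, with $C_K$ depending only on $K$,
\[
W_r(T_K\sharp Q,P)\le\|T_K-T_\infty\|_{L^r(Q)}\le C_KM^{N}\eta^{K+1}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:wass}]
The first inequality comes from the coupling $(T_K(Y),T_\infty(Y))$.

Let $H_k$ be the polynomial in the scores that \eqref{eq:rec} produces for $h_k$, and give $q^{(m)}/q$ weight $m$. Every monomial of $H_k$ has weight $2k-1$. Indeed, after division by $G^{(1)}$ the last term of \eqref{eq:rec} has this weight, and by induction each term with $(l,j)\ne(0,1)$ has weight $(2l+j-1)+(2(k-l)-j)=2k-1$.

For $t<\eta$, let $q_t=\partial_xu(t,\cdot)>0$ be the density of $Y_t:=X+\sqrt{2(\eta-t)}\,Z$, and define $\gamma(t,y)$ by $u(t,\gamma(t,y))=G(y)$. This function is smooth by the implicit function theorem, $\gamma(0,y)=y$, and $\gamma(t,Y)$ has the law of $Y_t$. Since $u(t,\cdot)\to F$ and $F$ is strictly increasing, $\gamma(t,y)\to T_\infty(y)$ as $t\uparrow\eta$. Now apply \eqref{eq:key}, in the model with noise parameter $\eta-t$, to the level curve $s\mapsto\gamma(t+s,y)$. Its derivatives at $0$ solve the recursion of that model, so
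\begin{equation}
\label{eq:all-t}
\partial_t^k\gamma(t,y)=H_k\Big(\frac{q_t^{(1)}}{q_t},\dots,\frac{q_t^{(2k-1)}}{q_t}\Big)\big(\gamma(t,y)\big).
\end{equation}

For $1\le m\le N$ we have $rN/m\ge1$, so $p^{(m)}$ is integrable. We may therefore put the derivatives on $p$ in the convolution defining $q_t$, and Bayes' rule gives
\[
(q_t^{(m)}/q_t)(Y_t)=\E\big[(p^{(m)}/p)(X)\,\big|\,Y_t\big].
\]
By Jensen's inequality, this variable has $L^{rN/m}$ norm at most $M^m$. By H\"older's inequality, a monomial of weight $N$ in these variables has $L^r$ norm at most $M^N$. Thus \eqref{eq:all-t} gives $\|\partial_t^{K+1}\gamma(t,\cdot)\|_{L^r(Q)}\le A_KM^N$, where $A_K$ is the sum of the absolute values of the coefficients of $H_{K+1}$.

At $t=0$, \eqref{eq:all-t} reads $\partial_t^k\gamma(0,\cdot)=h_k$. Taylor's formula and Minkowski's inequality then give, for $0\le t<\eta$,
\[
\Big\|\gamma(t,\cdot)-\mathrm{id}-\sum_{k=1}^K\frac{t^k}{k!}h_k\Big\|_{L^r(Q)}
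\le\int_0^t\frac{(t-s)^K}{K!}A_KM^N\,\dd s\le\frac{A_KM^N\eta^{K+1}}{(K+1)!}.
\]
Let $t\uparrow\eta$ and use Fatou's lemma.
\end{proof}

\begin{thebibliography}{Com74}

\bibitem[BB25]{BB25} E.~Beyler and F.~Bach. Optimal denoising in score-based generative models: The role of data regularity. \emph{Journal of Machine Learning Research} 26, 2025. arXiv:2503.12966.

\bibitem[Com74]{Com74} L.~Comtet. \emph{Advanced Combinatorics}. Reidel, 1974.

\bibitem[CS94]{CS94} J.~R.~Cook and L.~A.~Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association} 89:1314--1328, 1994.

\bibitem[DVK22]{DVK22} T.~Dockhorn, A.~Vahdat, and K.~Kreis. GENIE: Higher-order denoising diffusion solvers. arXiv:2210.05475, 2022.

\bibitem[GJ26]{GJ26} Y.~Gao and Y.~Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

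\bibitem[KM12]{KM12} Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Mathematische Annalen} 354:827--862, 2012.

\bibitem[LS22]{LS22} H.~Lavenant and F.~Santambrogio. The flow map of the Fokker--Planck equation does not provide optimal transport. \emph{Applied Mathematics Letters}, 2022.

\bibitem[Lia25a]{Lia25a} T.~Liang. Distributional shrinkage I: Universal denoiser beyond Tweedie's formula. arXiv:2511.09500, 2025.

\bibitem[Lia25b]{Lia25b} T.~Liang. Distributional shrinkage II: Higher-order scores encode Brenier map. arXiv:2512.09295, 2025. Numbering follows the version dated March 2026.

\bibitem[Son+21]{Son21} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem[Tan21]{Tan21} A.~Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. \emph{Communications in Contemporary Mathematics} 23(6), 2021.

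\end{thebibliography}

\appendix

\section{Technical Proofs for Gap Points}
\label{sec:gaps}

This appendix shows that Theorem~\ref{thm:main} establishes \eqref{eq:brenier} at every point where it is true.

\begin{proposition}[Value at a Gap Point]
\label{prop:gap}
Suppose $\{x:F(x)=G(y)\}=[a,b]$ with $a<b$. If $T_G(y)$ converges, then $T_G(y)=(a+b)/2$, whereas $F^{-1}\circ G(y)=b$. This can occur with $F$ smooth and the convergence absolute.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Fix $a<x<(a+b)/2$, and choose $\varepsilon>0$ with $x-a+\varepsilon<b-x$. We have $\PP(a<X<b)=0$ and $c:=F(a)-F(a-\varepsilon)>0$. With $\tau=\sqrt{2(\eta-t)}$,
\begin{align*}
u(t,x)-G(y)&=\PP(X\ge b,\ X+\tau Z\le x)-\PP(X\le a,\ X+\tau Z>x)\\
&\le\Phi\Big(-\frac{b-x}{\tau}\Big)-c\,\Phi\Big(-\frac{x-a+\varepsilon}{\tau}\Big).
\end{align*}
The ratio of the first Gaussian tail to the second tends to $0$ as $\tau\downarrow0$, so the right side is negative for $t$ near $\eta$. Since $u(t,\cdot)$ is increasing, \eqref{eq:level} gives $\gamma(t)>x$ for these $t$, and so $T_G(y)\ge x$. Hence $T_G(y)\ge(a+b)/2$. The mirror-image argument gives the reverse inequality.

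For an example, let $P$ have a smooth even density with support $[-2,-1]\cup[1,2]$. By symmetry, $u(t,0)=1/2$ for all $t$. Applying \eqref{eq:key} to $\gamma\equiv0$ shows that the zero sequence solves \eqref{eq:rec} at $y=0$, so every $h_k(0)$ vanishes. Thus the series converges absolutely to $T_G(0)=0$, while $F^{-1}\circ G(0)=1$.
\end{proof}

\end{document}
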